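\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{assumption*}{Assumption}
\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\GG}{\mathcal G}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\R}{\mathbb R}
\numberwithin{equation}{section}

\begin{document}
\title{Cointegrated Densities Observed Through Samples:\\ Minimax Rates and the Number of Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time series of densities is usually observed through $n$ draws in each of $T$ periods. Cointegration analysis in Bayes Hilbert space treats the resulting sampling error as a nuisance, and estimates the attractor space at the rate $T^{-1}$. We show that this rate requires $n$ to be exponentially large in $\sqrt T$, and we find the exact minimax rate for all $n\ge T$. Below the exponential threshold it is $T^{-1/4}(\log n)^{-3/2}$ with one stochastic trend. With two trends it improves only logarithmically in $T$. With three or more it is $(\log n)^{-2}$, however long the series. A trimmed version of functional principal component analysis attains these rates. The number of trends behaves differently: we estimate it consistently from a single draw per period, even when the attractor space has no consistent estimator.
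\end{abstract}

\section{Introduction}

Distributions of earnings, returns and temperatures change persistently over time, and it is natural to ask how many stochastic trends drive them and in which directions. Chang, Kim and Park (2016) posed this question for densities viewed as elements of $L^2$. Beare (2017) observed that nonnegativity leaves no room for a stochastic trend in that setting; see also Seo (2026). Seo (2017) and Seo and Beare (2019) removed the obstacle by placing the process in a Bayes Hilbert space, so that the linear model applies to the centered log-ratio (clr) images of the densities.

The densities themselves are not observed. Seo (2017) assumes that their clr-images can be estimated with an error that vanishes on average over time. Under this condition, Assumption (T2) of that paper, functional principal component analysis (FPCA) is stated to estimate the attractor space at the rate $T^{-1}$. The later procedures of Nielsen, Seo and Seong (2023) and Seo (2024) take curves as their input. Nam and Seo (2025, 2026) allow an additive measurement error, on which they place assumptions directly. The closest work is Seo, Xu and Shang (2026), who explain how the logarithm amplifies sampling error where a density is small, and give sufficient conditions for this error to be negligible in memory estimation. We know of no earlier result that determines what the samples themselves can reveal about the cointegrating structure.

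The difficulty comes from the stochastic trend. It makes the log-density vary by an amount of order $\sqrt t$ across its support, so that parts of the support receive probability $e^{-c\sqrt t}$ and disappear from the sample.

Our first result is the exact cost of this effect. Let $r$ be the number of trends and $L=\min(\log n,\sqrt T)$. For $n\ge T$, and for all large $n$ and $T$ if $r\ge3$, the minimax rate for the projection on the attractor space is
\begin{equation}\label{rates}
\rho_r(n,T)\asymp
\begin{cases}
T^{-1/4}L^{-3/2}, & r=1,\\
L^{-2}\{1+\log(T/L^2)\}^{-1/2}, & r=2,\\
L^{-2}, & r\ge3.
\end{cases}
\end{equation}
The three cases reflect the time that an $r$-dimensional random walk spends within distance $L$ of the origin. The rate $T^{-1}$ is attainable if and only if $\log n\gtrsim\sqrt T$, and Assumption (T2) can be guaranteed if and only if $\log n/\sqrt T\to\infty$. The lower bound applies near every attractor space when $r=1$, and near a generic one when $r\ge2$.

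Our second result is that the number of trends escapes this limitation. We construct an estimator of $r$ that is uniformly consistent with $n=1$. It never estimates a density. Instead it reads $r$ from the dependence between draws taken at times $t$ and $bt$, for a slowly growing $b$.

Several of our ideas have precedents. Park and Phillips (2000) found a $T^{1/4}$ rate in binary choice with observed integrated regressors, because only periods with a small index are informative. Kong, Wu and Ye (2025) study related binary panels with latent factors. Symmetric trimming as a cure for selection bias is due to Powell (1986), and the cancellation in sums of functions with zero integral is familiar from, for example, Wang and Phillips (2011). Our estimator of $r$ combines the eigenanalysis of autocovariances (Zhang, Robinson and Yao, 2019) with the logarithmic time scale of Lamperti (1962) and Brosamler (1988).

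Section \ref{prelim} describes the model. Section \ref{lower} contains the lower bounds, Section \ref{upper} the estimator that attains \eqref{rates}, and Section \ref{rank} the estimator of $r$. Four lemmas are proved in the Appendix.

\section{Preliminaries}\label{prelim}

\subsection{Densities and their clr-images}

Let $\lambda$ be the uniform measure on $K=[0,1]$. The map $\clr f=\log f-\int\log f\,\mathrm d\lambda$ is an isometry from the Bayes Hilbert space $B^2(\lambda)$ onto the space $\HH$ of square-integrable functions with integral zero. We work in $\HH$ and write $\|\cdot\|$ for its norm. Let $\EE$ be the Hilbert space of absolutely continuous $g\in\HH$ with $\|g\|_\EE^2=\int (g')^2\mathrm d\lambda<\infty$. Then
\[
\|g\|\le\max|g|\le\max g-\min g\le\|g\|_\EE,\qquad |g(x)-g(y)|\le\|g\|_\EE|x-y|^{1/2}.
\]
We often use the following consequence. If the clr-images of two probability densities differ by $g$, their ratio lies between $e^{-\|g\|_\EE}$ and $e^{\|g\|_\EE}$.

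\subsection{Cointegrated densities and sampling}

Let $(f_t,t\ge1)$ be random probability densities whose clr-images have the Beveridge--Nelson form
\begin{equation}\label{model}
g_t=\clr f_t=\mu+VS_t+\nu_t,\qquad S_t=\sum_{s=1}^t\eta_s,\qquad \nu_t=\sum_{k\ge0}N_k\varepsilon_{t-k}.
\end{equation}
Here $S_t\in\R^r$ and $Vs=s\cdot v$ for some $v=(v_1,\dots,v_r)\in\EE^r$. The innovations $\varepsilon_t$ take values in a separable Hilbert space, which the operators $N_k$ map into $\EE$.

\begin{assumption*}[M]
For a constant $M\ge1$:
\begin{itemize}
\item[(i)] $\mu$ is nonrandom, $\|\mu\|_\EE\le M$, $\sum_k(1+k)\|N_k\|\le M$, and $|s|/M\le\|Vs\|\le\|Vs\|_\EE\le M|s|$ for all $s\in\R^r$.
\item[(ii)] The pairs $(\eta_t,\varepsilon_t)$, $t\in\mathbb Z$, are iid and centered, and $E\exp\{(|\eta_t|^2+\|\varepsilon_t\|^2)/M^2\}\le2$.
\item[(iii)] $\eta_t$ has identity covariance matrix and a density bounded by $M$.
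\end{itemize}
\end{assumption*}

\noindent We write $\mathcal P(r,M)$ for this class. When $r=0$ the term $VS_t$ is absent. The dependence between $\eta_t$ and $\varepsilon_t$ is unrestricted, so $\eta_t$ may be a linear function of $\varepsilon_t$, as in Assumption (T1) of Seo (2017). Relative to that assumption, we add a nonrandom level, smoothness, sub-Gaussian tails and a bounded density. These restrictions only strengthen the lower bounds.

The attractor space is $\mathfrak A=\ran V$, and the cointegrating space is $\mathfrak A^\perp$. Their orthogonal projections in $\HH$ are $\PP$ and $\QQ$. The data are $X_{ti}$, $1\le t\le T$, $1\le i\le n$. Given the whole latent process they are independent, and $X_{ti}$ has density $f_t$.

\subsection{Notation and elementary bounds}

For $s\in\R^r$ define
\[
\psi(s)=\log\int e^{s\cdot v}\mathrm d\lambda,\quad \pi_s=e^{s\cdot v-\psi(s)},\quad h(s)=\max_K s\cdot v,\quad z(s)=\int e^{s\cdot v-h(s)}\mathrm d\lambda .
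\]
The function $\psi$ is convex. Its gradient and Hessian are the mean and covariance of $v$ under the density $\pi_s$, and $|v(x)|\le M$. The map $a\mapsto z(as)$ is nonincreasing on $[0,\infty)$. Since $s\cdot v\ge h(s)-M$ on an interval of length $(1+|s|)^{-2}$ containing a maximizer,
\begin{equation}\label{zbound}
e^{-M}(1+|s|)^{-2}\le z(s)\le1 .
\end{equation}

The letters $c$ and $C$ denote positive constants that may change from line to line. Outside Section \ref{lower} they depend only on $M$; note that Assumption (M) forces $r\le M^2$. Put
\[
G_r(x)=\sum_{j=1}^{\lceil x\rceil}j^{-r/2},\qquad \rho_r(n,T)=L^{-2}G_r(T/L^2)^{-1/2},\qquad L=\min(\log n,\sqrt T).
\]
This agrees with \eqref{rates}, and $G_r(2x)\le2G_r(x)$. By Lemma \ref{llt}, $S_t$ has a density bounded by $Ct^{-r/2}$. Hence
\begin{equation}\label{occ}
\sum_{t\le T}\Pr(|S_t|\le R)\le CR^2G_r(T/R^2),\qquad R\ge1 .
\end{equation}
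Our rates are obtained in the following regime.

\begin{assumption*}[A]
$r\ge1$ and $n,T\to\infty$. If $r\le2$, then $n\ge T$.
\end{assumption*}

\section{Limits to estimation}\label{lower}

Both results of this section perturb the process on an interval that is rarely sampled. Given an interval $U\subset K$, fix a Lipschitz function $\beta:K\to[0,1]$ that vanishes outside $U$ and has maximum one, and set $\bar\beta=\beta-\int\beta\,\mathrm d\lambda$. Let $(\xi_t)$ be iid standard normal variables independent of the process.

For $a\in\R$, let $f_t^a$ be the density with clr-image $g_t+a\bar\beta$. Its conditional law on $U^c$ does not depend on $a$, and its mass on $U$ is at most $e^{|a|}\int_Uf_t$. The total variation distance between samples of size $n$ therefore satisfies
\begin{equation}\label{tv}
d_{TV}\big((f_t^a)^{\otimes n},f_t^{\otimes n}\big)\le Cn\,e^{|a|+\|\nu_t\|_\EE}\int_U\pi_{S_t}\,\mathrm d\lambda .
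\end{equation}

\subsection{Estimation of the clr-images}

Assumption (T2) of Seo (2017) requires estimates $\hat g_t$ such that $\max_{t\le T}\|\hat g_t-g_t\|=O_p(1)$ and $T^{-1}\sum_{t\le T}\|\hat g_t-g_t\|\to_p0$.

\begin{proposition}\label{T2}
Let Assumption $(\mathrm M)$ hold with $r\ge1$, and let $T\to\infty$.
\begin{itemize}
\item[\upshape(a)] If $\log n/\sqrt T\to\infty$, the clr-images of histograms satisfy $(\mathrm{T2})$.
\item[\upshape(b)] If $\log n=O(\sqrt T)$, there is an interval $U$ such that, for every $\sigma>0$, no estimates satisfy $(\mathrm{T2})$ for the process $g_t+\sigma\xi_t\bar\beta$. This is so even if the law of the process is known.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\max_{t\le T}\|g_t\|_\EE=O_p(\sqrt T)$, part (a) follows from Lemma \ref{hist}.

For (b), choose $U$ and $\gamma>0$ with $\sup_Uv_1\le\max v_1-\gamma$. Let $e_1$ be the first coordinate vector. For fixed $A>0$, consider the event that $|S_t/\sqrt T-Ae_1|\le1$ and $\|\nu_t\|_\EE\le\sqrt T$ for all $T/2<t\le T$. By Donsker's theorem its probability is bounded away from zero for large $T$. On this event \eqref{zbound} gives $\int_U\pi_{S_t}\le CTe^{-(\gamma A-2M)\sqrt T}$ for these $t$. Put $a=\sigma\xi_t$ in \eqref{tv}, average over $\xi_t$, and sum over $T/2<t\le T$. The result tends to zero if $A$ is large.

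On this event we can therefore couple the data, with failure probability $o(1)$, to data generated with $\xi_t$ replaced by zero for $t>T/2$. An estimate computed from the latter has error at least $\sigma\|\bar\beta\||\xi_t-c_t|$ in period $t$, where $(c_t)$ is independent of $(\xi_t)_{t>T/2}$. Given $(c_t)$, the events $|\xi_t-c_t|\ge1/2$ for $t>T/2$ are independent and have probability at least $1/2$. Thus the average error does not tend to zero in probability.
\end{proof}

\subsection{Estimation of the attractor space}

Call $x_0\in K$ \emph{hidden} if no nonzero element of $\mathfrak A$ attains its maximum at $x_0$. Equivalently, $v(x_0)$ is interior to the convex hull of $v(K)$.

\begin{proposition}\label{lb}
Let Assumptions $(\mathrm M)$ and $(\mathrm A)$ hold. Suppose that there is a hidden point and that $E[\exp\|\nu_t\|_\EE\mid S_1,S_2,\dots]\le C$ for all $t$. Then there is an interval $U$ such that the following holds for every $\sigma>0$. Let $\Pr_\delta$ and $\PP_\delta$ be the law of the data and the attractor projection for the process
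\[
g_t+(\sigma\xi_t+\delta S_{t,1})\bar\beta .
\]
There are $c,c'>0$ such that, for all large $n$ and $T$, every estimator $\hat\PP$ satisfies
\[
\max_{\delta\in\{0,\,c\rho_r(n,T)\}}{\Pr}_\delta\big(\|\hat\PP-\PP_\delta\|\ge c'\rho_r(n,T)\big)\ge\tfrac14 .
\]
\end{proposition}

\begin{proof}
By continuity of $v$ and compactness of the unit sphere, there are an interval $U$ around the hidden point and $\gamma>0$ with $\sup_Us\cdot v\le h(s)-3\gamma|s|$ for all $s$. By \eqref{zbound}, $\int_U\pi_s\le Ce^{-2\gamma|s|}$. The function $\bar\beta$ attains its maximum in $U$, so $\bar\beta\notin\mathfrak A$. Hence, for small $\delta\ge0$,
\begin{equation}\label{sep}
\|\PP_\delta-\PP_0\|\ge\frac{\|\QQ(v_1+\delta\bar\beta)\|}{\|v_1+\delta\bar\beta\|}\ge c\delta .
\end{equation}

Let $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. This quantity is subadditive over products and does not increase under Markov kernels. It is bounded by the Kullback--Leibler divergence, and $d_{TV}^2\le d_H^2\le2d_{TV}$; see Tsybakov (2009, Section 2.4).

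Reveal $(S_t,\nu_t)_{t\ge1}$, whose law does not depend on $\delta$. The cross-sections are then independent. In period $t$, the squared distance between their laws under $0$ and $\delta$ has two bounds. It is at most $\delta^2|S_t|^2/(2\sigma^2)$, because $\delta$ enters only through the normal variable $\sigma\xi_t+\delta S_{t,1}$. For $\delta\le\gamma$ it is also at most $Cne^{\|\nu_t\|_\EE-\gamma|S_t|}$, by \eqref{tv}.

Use the first bound when $|S_t|\le R=(6/\gamma)\log n$, and the second otherwise. By \eqref{occ} and the density bound for $S_t$,
\begin{align*}
d_H^2({\Pr}_0,{\Pr}_\delta)&\le C\delta^2R^2\sum_{t\le T}\Pr(|S_t|\le R)+Cne^{-\gamma R/2}\sum_{t\le T}Ee^{-\gamma|S_t|/2}\\
&\le C\delta^2R^4G_r(T/R^2)+Cn^{-2}G_r(T).
\end{align*}
The last term vanishes under Assumption (A). If $\log n\le\sqrt T$, the first term is at most $C\delta^2\rho_r^{-2}$. If $\log n>\sqrt T$, use the first bound in every period, which gives $C\delta^2T^2=C\delta^2\rho_r^{-2}$.

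Thus $d_{TV}(\Pr_0,\Pr_\delta)\le1/2$ for $\delta=c\rho_r$ with $c$ small. The two error probabilities of any test then sum to at least $1/2$, and \eqref{sep} completes the proof.
\end{proof}

\begin{remark}\label{generic}
For $r=1$ a hidden point always exists. For $r\ge2$, the set of $v$ with a hidden point is open in $\EE^r$, and it is also dense. To see this, let $u:[0,\infty)\to\R^r$ be piecewise linear, vanish at $0$ and on $[1,\infty)$, and have the origin in the interior of the convex hull of its range. Add $a\sqrt\epsilon\,u(x/\epsilon)$ to $v$ and recenter. The change has norm $O(a)$, while $v$ varies by $o(\sqrt\epsilon)$ on $[0,\epsilon]$. So the point $0$ is hidden for small $\epsilon$.

The condition on $\nu_t$ holds if $(\nu_t)$ is bounded or independent of $(S_t)$. The perturbed processes satisfy Assumption (M) with a larger constant. Hence $\rho_r$ is a minimax lower bound over $\mathcal P(r,M)$ for every sufficiently large $M$.
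\end{remark}

\begin{remark}\label{fixedn}
For $r\ge3$, take $n$ large and fixed and $\delta=c(\log n)^{-2}$. The proof gives two fixed processes, with different attractor spaces, whose data are within total variation distance $1/2$ for every $T$. The same is then true for all smaller $n$. With three or more trends and bounded $n$, no estimator of the attractor space is consistent throughout the model.
\end{remark}

\section{Trimmed functional principal component analysis}\label{upper}

We now attain the lower bound. If $T>n$ we use only the first $n$ periods, so in what follows $T\le n$.

Divide $K$ into $\lceil n^{1/3}\rceil$ equal bins. Say that period $t$ \emph{passes} if every bin contains at least $n^{0.65}$ observations. In that case let $\hat g_t$ be the clr-image of the histogram, and otherwise put $\hat g_t=0$. Define
\[
\ell=\min\Big\{\frac{\log n}{200M^2},\sqrt T\Big\},\qquad \chi(u)=\min\{1,(2-2u)_+\}.
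\]
Set $\hat w_t=\chi(\|\hat g_t\|/\ell)$ if $t$ passes, and $\hat w_t=0$ otherwise. Let $\hat\PP$ be the projection on the $r$ leading eigenfunctions of
\[
\hat\Gamma=\sum_t\hat w_t\,\hat g_t\otimes\hat g_t-\frac{(\sum_t\hat w_t\hat g_t)\otimes(\sum_t\hat w_t\hat g_t)}{\sum_t\hat w_t},
\]
with $\hat\Gamma=0$ if all weights vanish.

The weights depend on $\nu_t$, which may be correlated with the trend, so trimming could cause a bias. It does not, because the weight is radial and a random walk spreads almost uniformly over a ball. Lemma \ref{var} makes this precise.

\begin{proposition}\label{ub}
Under Assumption $(\mathrm A)$, $\|\hat\PP-\PP\|=O_p(\rho_r(n,T))$ uniformly over $\mathcal P(r,M)$.
\end{proposition}

\begin{proof}
If $T>n$, then $r\ge3$ and $\rho_r(n,n)\asymp\rho_r(n,T)$. So we may assume $T\le n$. Put $m=\lceil\ell^2\rceil$ and $G=G_r(T/m)$, so that $\rho_r\asymp\ell^{-2}G^{-1/2}$. Let $\theta_d=\sum_{k\ge d}\|N_k\|$, and note that $\sum_{d\ge0}\theta_d\le M$. Define
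\begin{equation}\label{good}
\GG=\Big\{\|\varepsilon_t\|\le\ell^{3/4}\text{ and }\Big\|\sum_{k\ge t}N_k\varepsilon_{t-k}\Big\|_\EE\le\ell^{3/4}\theta_t\text{ for }1\le t\le T\Big\}.
\end{equation}
By the Jensen and Markov inequalities, $\Pr(\GG^c)\le4T\exp(-\ell^{3/2}/M^2)$. Since $\ell\ge c\log T$, this is smaller than every power of $1/T$. On $\GG$, for large $T$,
\begin{equation}\label{norms}
\|\nu_t\|_\EE\le M\ell^{3/4},\qquad \|g_t\|_\EE\le M^2(\|g_t\|+\ell),\qquad t\le T .
\end{equation}
By \eqref{occ} and \eqref{norms}, the number $T_0$ of periods with $\|g_t\|\le2\ell$ is $O_p(\ell^2G)$.

Let $w_t=\chi(\|g_t\|/\ell)$, and define $\Gamma$ like $\hat\Gamma$ with $(w_t,g_t)$ in place of $(\hat w_t,\hat g_t)$. We first compare the two operators. By Lemma \ref{hist} and \eqref{norms}, with probability tending to one, every period with $w_t>0$ passes. Moreover, every period that passes has $\|g_t\|_\EE\le C\log n$, and hence $\|\hat g_t-g_t\|\le n^{-0.3}$.

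The maps $\chi(\|x\|/\ell)$, $\chi(\|x\|/\ell)x$ and $\chi(\|x\|/\ell)x\otimes x$ have Lipschitz constants $C/\ell$, $C$ and $C\ell$. On the convex set $\|b\|\le\ell a$, the operator $b\otimes b/a$ changes by at most $2\ell\|\Delta b\|+\ell^2|\Delta a|$. Since $G\le2\sqrt n$, we obtain
\begin{equation}\label{plug}
\|\hat\Gamma-\Gamma\|=O_p(n^{-0.3}\ell T_0)=o_p(\ell^2G^{1/2}).
\end{equation}

Next consider the diagonal blocks of $\Gamma$. Let $\zeta$ be the smallest eigenvalue of $\PP\Gamma\PP$ on $\mathfrak A$. Lemma \ref{signal} gives $1/\zeta=O_p(\ell^{-4}G^{-1})$. As $\zeta\le\ell^2\sum w_t$, it follows that $1/\sum w_t=O_p(\ell^{-2}G^{-1})$. Demeaning removes $\QQ\mu$ from $\QQ g_t=\QQ\mu+\QQ\nu_t$, so
\[
\|\QQ\Gamma\QQ\|\le\sum w_t\|\nu_t\|^2=O_p(\ell^{3/2}T_0)=o_p(\ell^4G).
\]

Up to taking adjoints, the off-diagonal block is
\[
\sum w_t\PP g_t\otimes\QQ\nu_t-\frac{(\sum w_t\PP g_t)\otimes(\sum w_t\QQ\nu_t)}{\sum w_t}.
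\]
The map $F(x)=\chi(\|x\|)\PP x$ has zero integral over every translate of $\mathfrak A$, because it is odd in $\PP x$ for fixed $\QQ x$. Apply Lemma \ref{var}(b) to this map and Lemma \ref{var}(a) to $\chi(\|x\|)$. This gives
\begin{gather*}
\sum w_t\PP g_t\otimes\QQ\nu_t=O_p(\ell^2G^{1/2}),\\
\sum w_t\PP g_t=O_p(\ell^3G^{1/2}),\qquad \sum w_t\QQ\nu_t=O_p(\ell G).
\end{gather*}
So the off-diagonal block is $O_p(\ell^2G^{1/2})$.

With \eqref{plug}, $\hat\Gamma$ differs from $\PP\Gamma\PP+\QQ\Gamma\QQ$ by $O_p(\ell^2G^{1/2})$. The latter operator has a gap $\zeta(1-o_p(1))$ between its spectrum on $\mathfrak A$ and its spectrum on $\mathfrak A^\perp$. By the theorem of Davis and Kahan (1970), a self-adjoint perturbation of norm less than half the gap moves the leading spectral projection by at most twice its norm divided by the gap. Hence $\|\hat\PP-\PP\|=O_p(\ell^{-2}G^{-1/2})$.
\end{proof}

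\noindent Propositions \ref{lb} and \ref{ub}, with Remark \ref{generic}, establish \eqref{rates} as the minimax rate.

\section{The number of stochastic trends}\label{rank}

In this section we use only one draw per period, $X_t=X_{t1}$. For large $t$ it lies near a maximizer of $S_t\cdot v$, and so carries information about the direction of $S_t$. The vectors $S_t/\sqrt t$ and $S_{bt}/\sqrt{bt}$ have correlation $b^{-1/2}$. We will see that the covariance between functions of $X_t$ and $X_{bt}$ then has $r$ eigenvalues of order $b^{-1/2}$, the others being $O(b^{-1})$.

This picture needs a correction when $s\cdot v$ has several maximizers, as in the numerical example of Seo (2017). The choice among them can depend on $|S_t|$ and $\nu_t$, and could create spurious eigenvalues. We therefore penalize functions that fluctuate between consecutive periods, and take a vote across time windows.

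Put
\[
J=\lfloor(\log T)^{1/2}\rfloor,\qquad b=\lfloor(\log T)^{1/8}\rfloor,\qquad \kappa=T^{1/8},\qquad t_j=T^{1/2+j/(4J)} .
\]
For $1\le j\le J$, window $j$ consists of the integers in $(t_{j-1},t_j]$. Give them weights $\omega_t$ that are proportional to $1/t$ and sum to one. With sums taken over window $j$, define for $\varphi\in\EE$
\begin{align*}
A_j(\varphi)&=\sum\omega_t\varphi(X_t)\varphi(X_{bt})-\Big(\sum\omega_t\varphi(X_t)\Big)^2,\\
D_j(\varphi)&=\sum\omega_t\big[\{\varphi(X_t)-\varphi(X_{t+1})\}^2+\{\varphi(X_{bt})-\varphi(X_{bt+1})\}^2\big].
\end{align*}
Point evaluation has the form $\varphi(x)=\langle\varphi,k_x\rangle_\EE$ with $\|k_x\|_\EE\le1$. Thus $A_j-\kappa D_j$ is the quadratic form of a self-adjoint operator of finite rank on $\EE$. Let $\hat r_j$ be the number of its eigenvalues exceeding $b^{-3/4}$, and let $\hat r$ be the most frequent value among $\hat r_1,\dots,\hat r_J$. The estimator does not depend on $M$.

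\begin{proposition}\label{rk}
For every $M$ there is $C$ such that, for all large $T$,
\[
\sup_{r\ge0}\ \sup_{\mathcal P(r,M)}\Pr(\hat r\ne r)\le C(\log T)^{-1/32}.
\]
\end{proposition}

\begin{proof}
Take $T$ so large that $b\ge2$ and $bt_j\le t_{j+1}<T-1$ for $j\le J$. Write $U_t=S_t/\sqrt t$, and let $Z$ be standard normal in $\R^r$. In Steps 1--3, $\varphi$ ranges over the unit sphere of $\EE$.

Let $\GG'$ be the event that $\|\mu+\nu_t\|_\EE+M|\eta_t|\le0.01\log T$ for all $t\le T$. Then $\Pr(\GG')\ge1-C/T$, and on $\GG'$
\begin{equation}\label{ratio}
T^{-0.01}\pi_{S_u}\le f_u,\ f_{u+1}\le T^{0.01}\pi_{S_u},\qquad u<T .
\end{equation}

\emph{Step 1: sampling error.} Define $\bar A_j$ by replacing each $\varphi(X_u)$ in $A_j$ with $\int\varphi f_u$. Define
\[
\bar D_j=\sum\omega_t(d_t+d_{bt}),\qquad d_u(\varphi)=\iint\{\varphi(x)-\varphi(y)\}^2f_u(x)f_{u+1}(y)\,\mathrm dx\,\mathrm dy .
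\]
The summands in $A_j$ and $D_j$ correspond to bounded vectors $k_{X_u}$ and bounded Hilbert--Schmidt operators formed from them. Given the latent process, each is independent of all but a bounded number of the others. Since $\sum\omega_t^2\le CT^{-1/2}$,
\begin{equation}\label{s1}
E\sup_\varphi\big(|A_j-\bar A_j|+\kappa|D_j-\bar D_j|\big)\le C\kappa T^{-1/4}=CT^{-1/8}.
\end{equation}

\emph{Step 2: fixing the scale within a window.} Let $a_j=\sqrt{t_{j+1}}$ and $F_{j,\varphi}(s)=\int\varphi\,\pi_{a_js}$. Define $\tilde A_j$ by replacing each $\varphi(X_u)$ in $A_j$ with $F_{j,\varphi}(U_u)$. For $t_{j-1}<u\le t_{j+1}$ we have, pointwise on $K$,
\[
\frac{\pi_{a_jU_u}}{\pi_{S_u}}\le\frac{z(\sqrt u\,U_u)}{z(a_jU_u)}\le e^{q_j(U_u)},\qquad q_j(s)=\log\frac{z(\sqrt{t_{j-1}}\,s)}{z(\sqrt{t_{j+1}}\,s)}\ge0 .
\]
The sum of the $q_j$ telescopes, and \eqref{zbound} gives $\sum_jq_j(s)\le C\{\log T+\log(1+|s|)\}$. The sets $\mathcal B_j=\{s:q_j(s)>0.05\log T\}$ therefore satisfy $\sum_j\Pr(Z\in\mathcal B_j)\le C$. Let $\alpha_j=\sum\omega_t(1\{U_t\in\mathcal B_j\}+1\{U_{bt}\in\mathcal B_j\})$. By Lemma \ref{llt}(a),
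\begin{equation}\label{alpha}
J^{-1}\sum_jE\alpha_j\le C/J+CT^{-c}.
\end{equation}

On $\GG'$, if $U_u\notin\mathcal B_j$ then $\pi_{a_jU_u}\le T^{0.06}f_{u+1}$. Jensen's inequality then gives
\[
\Big(\int\varphi f_u-F_{j,\varphi}(U_u)\Big)^2\le T^{0.06}d_u(\varphi).
\]
The left side is always at most one. Consequently, on $\GG'$,
\begin{equation}\label{s2}
|\bar A_j-\tilde A_j|\le3(2T^{0.06}\bar D_j)^{1/2}+3\alpha_j\le\kappa\bar D_j+CT^{0.06}/\kappa+3\alpha_j .
\end{equation}

\emph{Step 3: averaging in logarithmic time.} Write $F_{j,\varphi}(s)=\langle\varphi,m_j(s)\rangle_\EE$, where $m_j$ is nonrandom and $\|m_j(s)\|_\EE\le1$. Let $(Z,Z')$ be jointly normal with standard marginals and cross-covariance $b^{-1/2}I$. Let $\Xi_t$ be either $m_j(U_t)-Em_j(Z)$ or $m_j(U_t)\otimes m_j(U_{bt})-E[m_j(Z)\otimes m_j(Z')]$.

Take $t,t'$ in window $j$ with $t'\ge2bt$, and condition on the walk up to time $bt$. Apply Lemma \ref{llt}(a) to $S_{t'}-S_{bt}$ and $S_{bt'}-S_{t'}$, and compare the resulting normal laws. This shows that $(U_{t'},U_{bt'})$ is within total variation distance $C\{T^{-c}+(|S_{bt}|+\sqrt{bt})/\sqrt{t'}\}$ of $(Z,Z')$. Hence, for all $t\le t'$ in the window,
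\[
|E\langle\Xi_t,\Xi_{t'}\rangle|\le CT^{-c}+C\min\{1,(bt/t')^{1/2}\}.
\]
Since $\omega_t\asymp t^{-1}(\log T)^{-1/2}$, summation gives
\[
E\Big\|\sum\omega_t\Xi_t\Big\|^2\le CT^{-c}+C(1+\log b)(\log T)^{-1/2}\le Cb^{-2}.
\]
Thus $E\sup_\varphi|\tilde A_j(\varphi)-\mathrm{Cov}(F_{j,\varphi}(Z),F_{j,\varphi}(Z'))|\le C/b$.

Define $\Lambda_j:\EE\to\R^r$ by $\Lambda_j\varphi=E[ZF_{j,\varphi}(Z)]$. In the Hermite expansion of $F_{j,\varphi}$, the component of degree $k\ge1$ contributes $b^{-k/2}$ times its variance to the covariance. So the covariance is within $1/b$ of $b^{-1/2}|\Lambda_j\varphi|^2$.

Together with \eqref{s1}--\eqref{s2}, this yields random variables $e_j\ge0$ with $J^{-1}\sum_jEe_j\le C/b$ such that, on $\GG'$ and for all unit $\varphi$,
\begin{equation}\label{sandwich}
-2\kappa\bar D_j(\varphi)-e_j\le A_j(\varphi)-\kappa D_j(\varphi)-b^{-1/2}|\Lambda_j\varphi|^2\le e_j .
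\end{equation}
As $\Lambda_j$ has rank at most $r$, at most $r$ eigenvalues exceed $e_j$. This includes the case $r=0$, in which $m_j$ is constant and $\Lambda_j=0$.

\emph{Step 4: the attractor space supplies $r$ eigenvalues.} Let $r\ge1$ and $\varphi=Vs$ with $|s|=1$. We first bound the penalty. On $\GG'$, \eqref{ratio} gives $d_u(\varphi)\le2T^{0.02}\tr\nabla^2\psi(S_u)$. The function $\tr\nabla^2\psi$ is nonnegative and bounded. Since $|\nabla\psi|\le M$, the divergence theorem bounds its integral over a ball of radius $R$ by $CR^{r-1}$. Taking $R=\sqrt u\log u$ and using Lemma \ref{llt}(a,c),
\[
E\tr\nabla^2\psi(S_u)\le Cu^{-1/2}(\log u)^{r-1}\le CT^{-1/5},\qquad u\ge\sqrt T .
\]
Let $e_j'$ be $e_j$ plus the supremum of $2\kappa\bar D_j$ over the $\EE$-unit vectors of $\mathfrak A$. Since $\kappa T^{0.02-1/5}=T^{-0.055}$, we have $J^{-1}\sum_jE[e_j'1_{\GG'}]\le C/b$.

Next we bound $\Lambda_j\varphi$ from below. Put $\Psi(y)=\psi(a_jy)/a_j$. This function is convex and $M$-Lipschitz, with $\Psi(0)=0$. By \eqref{zbound}, $\Psi-h\to0$ uniformly on bounded sets. Write $Z=\tau s+Z^\perp$, with $\tau=s\cdot Z$. By convexity and the symmetry of $\tau$,
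\[
s\cdot\Lambda_j\varphi=E[\tau\,s\cdot\nabla\Psi(Z)]\ge E\big[\tfrac12\Psi(Z^\perp+\tau s)+\tfrac12\Psi(Z^\perp-\tau s)-\Psi(Z^\perp)\big].
\]
The last integrand is nonnegative. Also $h(\tau s)+h(-\tau s)\ge|\tau|\,\|Vs\|\ge|\tau|/M$. So on the event $\{|Z^\perp|\le1,\ 8M^2\le|\tau|\le9M^2\}$ the integrand is at least $4M-2M-o(1)$. It follows that $|\Lambda_j\varphi|\ge c\|\varphi\|_\EE$ on $\mathfrak A$.

By \eqref{sandwich}, on $\GG'$ the form $A_j-\kappa D_j$ is at least $cb^{-1/2}-e_j'$ on the unit sphere of the $r$-dimensional space $\mathfrak A$. For large $T$, therefore, $\hat r_j=r$ on $\GG'\cap\{e_j'\le b^{-3/4}\}$, where $e_j'=e_j$ if $r=0$. By Markov's inequality, the expected fraction of windows with $\hat r_j\ne r$ is at most $Cb^{-1/4}$. If $\hat r\ne r$, this fraction is at least one half. The result follows.
\end{proof}

\begin{remark}
Proposition \ref{ub} remains valid with $\hat r$ in place of $r$, so the rate \eqref{rates} is attained without knowing the number of trends. For $r\ge3$ and bounded $n$, Proposition \ref{rk} and Remark \ref{fixedn} show that the dimension of the attractor space can be learned although the space itself cannot.
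\end{remark}

\section{Concluding remarks}

Sampling limits the estimation of the attractor space of cointegrated densities to the rate \eqref{rates}, while one draw per period suffices to count the trends. These results are asymptotic. Our tuning constants were chosen for the proofs and are not recommendations for finite samples. The thresholds also depend on the scale of $V$, so they do not by themselves overturn any particular empirical finding. We have not determined the rate for $r\le2$ when $n$ is much smaller than $T$. Nor have we determined the local rate at attractor spaces without a hidden point, such as the span of the centered functions $x$ and $x^2$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Beare, B. K. (2017). The Chang-Kim-Park model of cointegrated density-valued time series cannot accommodate a stochastic trend. \emph{Econ Journal Watch} 14, 133--137.
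\item Brosamler, G. A. (1988). An almost everywhere central limit theorem. \emph{Math. Proc. Cambridge Philos. Soc.} 104, 561--574.
\item Chang, Y., Kim, C. S. and Park, J. Y. (2016). Nonstationarity in time series of state densities. \emph{J. Econometrics} 192, 152--167.
\item Darling, D. A. and Kac, M. (1957). On occupation times for Markoff processes. \emph{Trans. Amer. Math. Soc.} 84, 444--458.
\item Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1--46.
\item Kong, X., Wu, B. and Ye, W. (2025). High-dimensional binary variates: maximum likelihood estimation with nonstationary covariates and factors. arXiv:2505.22417.
\item Lamperti, J. (1962). Semi-stable stochastic processes. \emph{Trans. Amer. Math. Soc.} 104, 62--78.
\item Nam, K. and Seo, W.-K. (2025). Functional regression with nonstationarity and error contamination: application to the economic impact of climate change. arXiv:2509.08591.
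\item Nam, K. and Seo, W.-K. (2026). Anthropogenic forcing, climate change, and the shape of warming: statistical inference for distributional cointegration. arXiv:2609.16509.
\item Nielsen, M. \O., Seo, W.-K. and Seong, D. (2023). Inference on the dimension of the nonstationary subspace in functional time series. \emph{Econometric Theory} 39, 443--480.
\item Park, J. Y. and Phillips, P. C. B. (2000). Nonstationary binary choice. \emph{Econometrica} 68, 1249--1280.
\item Powell, J. L. (1986). Symmetrically trimmed least squares estimation for Tobit models. \emph{Econometrica} 54, 1435--1460.
\item Seo, W.-K. (2017). Cointegrated density-valued linear processes. arXiv:1710.07792.
\item Seo, W.-K. (2024). Functional principal component analysis for cointegrated functional time series. \emph{J. Time Series Anal.} 45, 320--330.
\item Seo, W.-K. (2026). Admissibility of linear time series models under cone constraints. arXiv:2611.32414.
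\item Seo, W.-K. and Beare, B. K. (2019). Cointegrated linear processes in Bayes Hilbert space. \emph{Statist. Probab. Lett.} 147, 90--95.
\item Seo, W.-K., Xu, J. and Shang, H. L. (2026). Local Whittle estimation for distributional time series: a regularization framework in Bayes Hilbert space. arXiv:2611.05765.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang, Q. and Phillips, P. C. B. (2011). Asymptotic theory for zero energy functionals with nonparametric regression applications. \emph{Econometric Theory} 27, 235--259.
\item Zhang, R., Robinson, P. and Yao, Q. (2019). Identifying cointegration by eigenanalysis. \emph{J. Amer. Statist. Assoc.} 114, 916--927.
\end{list}

\section{Appendix}

\subsection{Useful lemmas}

Assumption (M) is in force throughout.

\begin{lemma}\label{llt}
Let $r\ge1$, let $p_k$ be the density of $S_k$, and let $\phi_k$ be the $N(0,kI)$ density. Then:
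\begin{itemize}
\item[\upshape(a)] $\sup|p_k-\phi_k|\le Ck^{-(r+1)/2}$, $\ \sup p_k\le Ck^{-r/2}$, and $\int|p_k-\phi_k|\le Ck^{-1/(r+2)}$.
\item[\upshape(b)] $|p_k(y)-p_k(0)|\le C(1+|y|^2)k^{-1-r/2}$.
\item[\upshape(c)] $\Pr(\max_{t\le k}|S_t|>x\sqrt k)\le Ce^{-cx^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
These estimates are classical, and we check their uniformity. Part (c) is the maximal inequality for sub-Gaussian sums. For (a) and (b) we may take $k\ge2$.

Let $\hat p$ be the characteristic function of $\eta_1$. We claim that $|\hat p(\theta)|\le\exp\{-c\min(|\theta|^2,1)\}$. Near zero this follows from Taylor's formula. Away from zero, write $1-|\hat p(\theta)|=E[1-\cos(\theta\cdot\eta_1-a)]$ for some $a$. Within a fixed ball, the set of $y$ for which $\theta\cdot y-a$ is within $\epsilon$ of $2\pi\mathbb Z$ has volume at most $C\epsilon$. The bounds on the density and variance of $\eta_1$ now give the claim.

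Also $\int|\hat p|^2\le C$. Hence $|\hat p(\theta)^k-e^{-k|\theta|^2/2}|$ is at most $Ck|\theta|^3e^{-ck|\theta|^2}$ for $|\theta|\le1$, and its integral over $|\theta|>1$ is at most $Ce^{-ck}$. Fourier inversion gives the first two bounds in (a). For the third, use the first on $|y|\le R\sqrt k$ and Chebyshev's inequality outside, with $R=k^{1/(2r+4)}$.

Inserting the factor $|e^{-i\theta\cdot y}-1|\le\min(2,|\theta||y|)$ in the inversion formula gives
\[
|(p_k-\phi_k)(y)-(p_k-\phi_k)(0)|\le C|y|k^{-1-r/2}+Ce^{-ck}.
\]
Since $|\phi_k(y)-\phi_k(0)|\le C|y|^2k^{-1-r/2}$, (b) follows.
\end{proof}

\begin{lemma}\label{hist}
Let $T\le n$ and $n\to\infty$. With probability tending to one, the histograms of Section \ref{upper} satisfy the following for all $t\le T$. If $\|g_t\|_\EE\le0.01\log n$, then $t$ passes. If $t$ passes, then $\|\hat g_t\|\le\log n$ and $\|\hat g_t-g_t\|\le n^{-0.32}+n^{-1/3}\|g_t\|_\EE$.
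\end{lemma}

\begin{proof}
Condition on the densities. By Bernstein's inequality and a union bound, with probability at least $1-C/n$ every bin count differs from its conditional mean $a$ by at most $C(\sqrt{a\log n}+\log n)$. If $\|g_t\|_\EE\le0.01\log n$, then $f_t\ge n^{-0.01}$. So $a\ge n^{2/3-0.01}/2$ in every bin, and $t$ passes for large $n$.

If $t$ passes, the histogram lies between $1/n$ and $n$, which gives $\|\hat g_t\|\le\log n$. Moreover $a\ge n^{0.65}/2$ in every bin, so each log count is within $n^{-0.32}$ of $\log a$. On each bin, the logarithm of the average of $f_t$ differs from $\log f_t$ by at most the integral of $|g_t'|$ over that bin. This last error has $L^2$ norm at most $n^{-1/3}\|g_t\|_\EE$. Centering does not increase the norm.
\end{proof}

\subsection{Trimmed sums}

In this subsection $r\ge1$, $n\ge T\to\infty$, and $\ell,m,G,\theta_d,\GG$ are as in the proof of Proposition \ref{ub}. Divide time into $B=\lceil T/m\rceil$ blocks $I_j=((j-1)m,\min(jm,T)]$, so that $G=\sum_{j\le B}j^{-r/2}$. Put $W_j=S_{jm}/\ell$. Tensor products carry the Hilbert--Schmidt norm.

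\begin{lemma}\label{var}
Let $F$ map $\HH$ into a Hilbert space, have Lipschitz constant at most $3$, and vanish outside the unit ball. Put $\Sigma=\sum_{t\le T}F(g_t/\ell)\otimes(\ell^{-1},\QQ\nu_t)$, where the second factor lies in $\R\times\HH$.
\begin{itemize}
\item[\upshape(a)] $E\|\Sigma\|\le C\ell G$.
\item[\upshape(b)] If $\int_{\R^r}F(x+Vy)\,\mathrm dy=0$ for all $x\in\HH$, then $E\|\Sigma\|^2\le C\ell^2G$.
\end{itemize}
\end{lemma}

\begin{proof}
Every variable whose expectation is taken below has second moment bounded by a power of $T$. The contribution of $\GG^c$ is therefore smaller than every power of $1/T$, and we omit it.

\emph{Step 1: truncation.} For $t\in I_j$ and $0\le u<j$, let $\nu_t^u$ be the part of $\nu_t$ made of innovations from blocks $j-u,\dots,j$. Let $\nu_t^\infty=\nu_t$. For $y\in\R^r$ define
\[
\Phi_j^u(y)=\frac1\ell\sum_{t\in I_j}F\Big(Vy+\frac{\mu+V(S_t-S_{(j-1)m})+\nu_t^u}{\ell}\Big)\otimes(\ell^{-1},\QQ\nu_t^u).
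\]
Then $\Sigma=\ell\sum_j\Phi_j$, where $\Phi_j=\Phi_j^\infty(W_{j-1})$.

Let $Y_j=1+\max_{(j-1)m<t\le jm}|S_t-S_{(j-1)m}|/\ell$. Each moment of $Y_j$ is bounded, by Lemma \ref{llt}(c). Let $\delta_u=\sum_{um<d\le(u+1)m}\theta_d$ and $\delta_\infty=0$. This sequence is nonincreasing and has sum at most $M$. On $\GG$, every $\Phi_j^u(y)$ vanishes for $|y|>CY_j$, and \eqref{good} gives
\begin{equation}\label{trunc}
\|\Phi_j^{u'}(y)-\Phi_j^u(y)\|\le C(\delta_u-\delta_{u'})1\{|y|\le CY_j\},\qquad u<u'.
\end{equation}

\emph{Step 2: one block.} We claim that $\sup_yE\|\Phi_j^0(y)\|^4\le C$. Put $F_t=F(Vy+V(S_t-S_{(j-1)m})/\ell)$. Replacing the first factor of each summand by $F_t$ changes $\Phi_j^0(y)$ by at most $Cm/\ell^2$ in $L^4$. The coordinate $\ell^{-1}$ also contributes at most $Cm/\ell^2$. What remains is
\[
\sum_{k\ge0}\ \frac1\ell\sum_{t,\,t-k\in I_j}F_t\otimes\QQ N_k\varepsilon_{t-k}.
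\]
In the $k$th term, replacing $F_t$ by $F_{t-k-1}$ costs at most $C\sqrt{k+1}\,\|N_k\|$ in $L^4$. The term is then a sum of martingale differences, whose $L^4$ norm is at most $C\|N_k\|$ by Burkholder's inequality. Summing over $k$ proves the claim.

By \eqref{trunc}, on $\GG$ every $\|\Phi_j^u(y)\|$ is bounded by
\[
R_j(y)=(C+\|\Phi_j^0(y)\|)1\{|y|\le CY_j\}.
\]
This variable is independent of $W_{j-1}$. By the Cauchy--Schwarz inequality, $E[(R_j(y)+R_j(y)^2)Y_j^2]$ decays faster than every power of $1/(1+|y|)$. For $j\ge2$, the density of $W_{j-1}$ is at most $Cj^{-r/2}$. Also $|W_j|\le CY_j$ whenever $R_j(W_{j-1})\ne0$. Hence, for all $j\ge1$,
\begin{equation}\label{block}
E\big[(\|\Phi_j\|+\|\Phi_j\|^2)(1+|W_j|^2)\big]\le Cj^{-r/2}.
\end{equation}
This proves (a).

\emph{Step 3: two blocks.} Let $k=j-i\ge2$ and $q=\lfloor k/2\rfloor-1$. Put $\Psi_0=\Phi_j^0$ and $\Psi_u=\Phi_j^u-\Phi_j^{u-1}$ for $1\le u\le q$. On $\GG$, $\Phi_j$ differs from $\sum_{u\le q}\Psi_u(W_{j-1})$ by at most $C\delta_q$. The hypothesis of (b) gives $\int\Psi_u(y)\,\mathrm dy=0$ for every realization.

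Fix $u\le q$ and write $W_{j-1}=W_i+\tau+\tau'$, where $\tau=W_{j-1-u}-W_i$. The three objects $(\Phi_i,W_i)$, $\tau$ and $(\Psi_u,\tau')$ are independent. The increment $\tau$ spans at least $k/2$ blocks. By Lemma \ref{llt}(b), its density $p$ satisfies $|p(x)-p(0)|\le C(1+|x|^2)k^{-1-r/2}$. Integrating $\Psi_u(W_{j-1})$ over $\tau$ gives
\[
\int\Psi_u(y)\{p(y-W_i-\tau')-p(0)\}\,\mathrm dy .
\]
By \eqref{block}, it follows that
\[
|E\langle\Phi_i,\Psi_u(W_{j-1})\rangle|\le Ci^{-r/2}k^{-1-r/2}\,E\int\|\Psi_u(y)\|(1+|y|^2+|\tau'|^2)\,\mathrm dy .
\]
For $u=0$ we have $\tau'=0$, and the last expectation is bounded by Step 2. For $u\ge1$ it is at most $Cu(\delta_{u-1}-\delta_u)$, by \eqref{trunc}, since $\tau'$ is independent of $Y_j$ and $E|\tau'|^2\le Cu$. As $\sum_uu(\delta_{u-1}-\delta_u)\le M$, we obtain
\[
|E\langle\Phi_i,\Phi_j\rangle|\le Ci^{-r/2}\big(k^{-1-r/2}+\delta_{\lfloor k/2\rfloor-1}\big).
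\]
For $k=0,1$, \eqref{block} gives the bound $Ci^{-r/2}$. Summing over $k$ and $i$ proves (b).
\end{proof}

\begin{lemma}\label{signal}
The smallest eigenvalue $\zeta$ of $\PP\Gamma\PP$ on $\mathfrak A$ satisfies $\ell^4G/\zeta=O_p(1)$ uniformly over $\mathcal P(r,M)$.
\end{lemma}

\begin{proof}
Call a stretch $I$ of at most $m$ consecutive periods \emph{$\epsilon$-good} if $|S_t|\le\ell/(4M)$ on $I$ and all eigenvalues of $\sum_{t\in I}(S_t-\bar S_I)(S_t-\bar S_I)'$ exceed $\epsilon\ell^4$. Here $\bar S_I$ is the average of $S_t$ over $I$. On $\GG$, for large $T$, we have $w_t=1$ throughout such a stretch.

For a unit vector $x\in\mathfrak A$, we have $\langle x,\Gamma x\rangle=\min_a\sum_tw_t(\langle x,g_t\rangle-a)^2$ and $|V^*x|\ge1/M$. By \eqref{norms}, each of a family of disjoint $\epsilon$-good stretches therefore contributes at least
\[
\epsilon\ell^4/(2M^2)-mM^2\ell^{3/2}\ge\epsilon\ell^4/(4M^2)
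\]
to a lower bound for $\zeta$, once $T$ is large. It remains to count such stretches. Consider any sequence of processes and sample sizes. Passing to a subsequence, we may assume that $G$ is bounded or that $G\to\infty$. Donsker's theorem applies along the sequence, since the third moments are uniformly bounded.

Suppose $G$ is bounded. The demeaned second moment matrix of a Brownian path is almost surely positive definite. Choosing first $a$ and then $\epsilon$ small, the stretch $[1,a\ell^2]$ is $\epsilon$-good with limiting probability as close to one as we wish. This settles the case.

Suppose $G\to\infty$, so that $r\le2$ and $B\to\infty$. Let $\mathcal O$ be the ball of radius $1/(8M)$ about the origin, and let $\mathcal N$ count the indices $1\le j\le B-2$ with $W_j\in\mathcal O$. By Lemma \ref{llt}(a), $\Pr(W_{j+k}\in\mathcal O\mid W_j=y)$ is at most $Ck^{-r/2}$. It equals $(a+o(1))k^{-r/2}$ as $k,\ell\to\infty$, uniformly in $y\in\mathcal O$, for a constant $a>0$. As in Darling and Kac (1957), the $p$th factorial moment of $\mathcal N$ is thus asymptotic to
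\[
p!\,a^p\sum_{k_1+\dots+k_p\le B}(k_1\cdots k_p)^{-r/2}\sim
\begin{cases}
p!\,(a\sqrt{\pi B})^p/(p/2)!, & r=1,\\
p!\,(a\log B)^p, & r=2.
\end{cases}
\]
So $\mathcal N/G$ converges in law to a half-normal or an exponential variable. Neither has an atom at zero.

Finally, Donsker's theorem gives fixed $\epsilon,p_0>0$ such that, when $W_j\in\mathcal O$ and $j\le B-2$, block $j+1$ is $\epsilon$-good with conditional probability at least $p_0$. The number of these good blocks, less the sum of their conditional probabilities, is a martingale with variance at most $E\mathcal N\le CG$. There are therefore at least $p_0\mathcal N-O_p(G^{1/2})$ good blocks, which completes the proof.
\end{proof}

\end{document}
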